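# Optimal Kullback–Leibler Aggregation Without a Correct Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $M$ given densities, using $n$ samples from an arbitrary distribution, so as to compete in Kullback–Leibler divergence with the best of them or with their best mixture. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy recently found the optimal high-probability rates when the sampling distribution lies in the comparison class, and left the misspecified case open. We show that misspecification costs only a constant factor. With no assumption on the densities or the data, the optimal excess risk at confidence $1-\delta$ is of order $\log M\log(1/\delta)/n$ against the best density and $(M+\log M\log(1/\delta))/n$ against the best mixture. More generally, one estimator attains the optimal rate $(k\log(eM/k)+\log M\log(1/\delta))/n$ against $k$-sparse mixtures for all $k$ at once, even for an infinite dictionary. One step of the method resembles an idea from mistake-bounded language generation: a candidate gains weight for the mistakes that the learner would be making if that candidate were the target, although the data never reveal them.

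## 1 Introduction

Probabilistic models are routinely combined by averaging, and the result is usually judged by its log loss. The theory of *aggregation* asks how well this can be done. A learner receives a dictionary of densities $p_1,\dots,p_M$ and $n$ samples from an unknown distribution $P$. It must output a density $\hat p$ for which $\mathrm{KL}(P\|\hat p)$ is nearly as small as for the best $p_j$ (*model aggregation*) or for the best mixture of the $p_j$ (*convex aggregation*).

High-probability guarantees are delicate, because a region that the sample misses can contribute unbounded loss. Compton et al. (2026) determined the optimal guarantees for arbitrary dictionaries in the *well-specified* case, where $P$ belongs to the comparison class. For the two problems the rates are, respectively,

$$
\frac{\log M\,\log(1/\delta)}{n}\qquad\text{and}\qquad\frac{M+\log M\,\log(1/\delta)}{n}. \tag{1}
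$$

For general $P$ their bounds lose further logarithmic factors, and in their Section 7 they leave open the optimal rates up to universal constants. The next example shows the difficulty.

**Example 1 (A mistake that the sample does not reveal).** Let $n\ge2$ and $\varepsilon=1/n$. On $\{0,1,2\}$, take

$$
p_1=\left(\tfrac12,\tfrac12,0\right),\qquad p_2=\left(\tfrac{1-\varepsilon}2,0,\tfrac{1+\varepsilon}2\right),\qquad P=(1-\varepsilon,0,\varepsilon).
$$

With probability at least $1/4$ every sample equals $0$, and $p_1$ has the larger likelihood. Nevertheless $p_2$ is the better density. A mixture with weight $s$ on $p_2$ has excess risk at least $(\log(1/s)-1)/n$, so reaching the rate $1/n$ requires $s$ to be of constant order.

Now replace $p_2$ by $(\frac14,0,\frac34)$ and $P$ by $(1,0,0)$. The sample is the same, and the two densities are again at constant Hellinger distance. This time weight $s$ on $p_2$ costs at least $s/2$, so $s$ must be $O(1/n)$.

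Thus neither a fixed amount of smoothing nor averaging over a small Hellinger ball gives the right weight. The learner has to control an error that it cannot observe.

Kleinberg, Peale and Reingold (2026) face a similar obstacle in language generation, where the generator is never told that an output was invalid. Building on Joshi et al. (2026), they double the weight of each surviving language for which the output *would* have been a mistake. The generator's choice keeps the total weight bounded. The target's weight can therefore double only a few times, and a prior extends this argument to infinitely many candidates. Our Algorithm 1 follows them in using a prior and bounding the total weight added. We study two questions.

> **Q1.** *Can the rates (1) be attained when $P$ is arbitrary?*
>
> **Q2.** *Can one estimator be optimal without knowing how many densities the best mixture uses, where they lie in the dictionary, or what confidence level is required?*

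### 1.1 Our Contributions

All of our upper bounds have leading constant $1$, hold for every dictionary and every $P$, and are attained by mixtures of the dictionary.

1. **A General Recipe for Aggregation.** We define a *mistake score* that adds the learner's observed errors to a charge for its unobserved ones, and show that it controls excess risk with high probability (Theorem 1). A weighting rule keeps this score small against any countable list of candidate mixtures (Theorem 2).

2. **Optimal Rates for Finite Dictionaries.** We answer (Q1) affirmatively for both problems (Theorems 3 and 4), which settles the question of Compton et al. The model aggregation algorithm makes one pass over the data and uses $O(nM)$ operations.

3. **Non-Uniform Bounds and a Tradeoff.** For an infinite dictionary, a single estimator has excess risk
$$
O\!\left(\frac{k\log(eM/k)+\log(eM)\log(1/\delta)}{n}\right)
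$$
against every mixture of $k$ of the first $M$ densities, for all $k$ and $M$ (Theorem 7). This is optimal for each $k$ (Theorem 6). An estimator that does not know $\delta$ pays an additional $\log(1/\delta)\log\log(1/\delta)/n$, and this cost is unavoidable (Theorem 8). Together these results answer (Q2).

4. **Conditional Densities and Portfolios.** The same bounds hold for ensembles of conditional models and for log-optimal investment with i.i.d. returns (Section 7).

## 2 Related Work

Progressive mixtures attain *expected* excess risk $O(\log M/n)$ for model aggregation without assumptions (Barron, 1987; Yang, 2000; Catoni, 2004); see Lecué (2006) for lower bounds. Audibert (2007) showed that such rules can have poor deviations. High-probability KL bounds under boundedness conditions appear in Butucea et al. (2017) and Dalalyan and Sebbar (2018), and Bellec (2017) treats squared $L^2$ loss. In total variation, by contrast, the best leading constant is $2$ (Bousquet, Kane and Moran, 2019).

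The closest work is Compton et al. (2026), whose well-specified bound for mixtures rests on local Hellinger entropy and ratio covers of convex sets. Our proofs use no covering argument. Mourtada (2025) earlier solved the case of distributions on $M$ points, where the model is always well specified. He identified both the term $\log M\log(1/\delta)$ and the price of not knowing $\delta$. Our lower bounds are variants of the missing-mass constructions in this line of work, included to make the optimality claims self-contained. The upper bounds are our main contribution.

Several ingredients come from sequential prediction. Our update on observed data is Soft-Bayes (Orseau, Lattimore and Legg, 2017). Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) used losses evaluated at a midpoint to get high-probability bounds whose deviation term scales with the range of the loss. When the candidates are single densities, our update for unobserved mistakes reduces to Fixed Share (Herbster and Warmuth, 1998). Negative regret terms that offset small weights were used by Agarwal et al. (2017) and by Luo, Wei and Zheng (2018). Section 5.2 uses Dirichlet-weighted portfolios (Cover, 1991; Cover and Ordentlich, 1996), together with the method of Aden-Ali et al. (2023) for converting leave-one-out bounds into tail bounds through a reverse martingale. Weighting supports to adapt to sparsity follows Rigollet and Tsybakov (2011).

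## 3 Aggregation Under Misspecification

A dictionary is a finite or countable sequence $p_1,p_2,\dots$ of probability densities with respect to a $\sigma$-finite measure $\nu$. For a nonnegative summable vector $\theta$, write $p_\theta=\sum_j\theta(j)p_j$ and $|\theta|=\sum_j\theta(j)$. Let $\Delta$ be the set of such vectors with $|\theta|=1$. Inequalities between vectors are coordinatewise, and logarithms are natural. The samples $X_1,X_2,\dots$ are i.i.d. from an arbitrary distribution $P$.

**Definition 1 (Target and excess risk).** A *target* is a finitely supported $\theta^*\in\Delta$ such that $q=p_{\theta^*}$ has $\mathrm{KL}(P\|q)<\infty$. The *excess risk* of $\theta$ against this target is

$$
\mathcal R(\theta)=\int\log\frac{q}{p_\theta}\,dP .
$$

Mixtures at infinite divergence from $P$ impose no constraint, so we need only compete with targets. If a target exists, then $P$ has a density $p$, and $q>0$ holds $P$-almost surely.

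**Definition 2 (Shortfall).** The *shortfall* of $\theta$ against the target is

$$
\rho(\theta)=\max_{j:\,\theta^*(j)>0}\frac{\theta^*(j)}{\theta(j)} .
$$

When $\rho(\theta)<\infty$ we have $q\le\rho(\theta)p_\theta$, and $\log(q/p_\theta)$ is $P$-integrable. Indeed, it is at most $\log\rho(\theta)$ and at least $-p_\theta/p-\log(p/q)$. Moreover,

$$
\mathrm{KL}(P\|p_{\theta/|\theta|})-\mathrm{KL}(P\|q)=\mathcal R(\theta/|\theta|)=\mathcal R(\theta)+\log|\theta| . \tag{2}
$$

**Remark 1.** We state each bound for a fixed target, in the form $\Pr[\mathrm{KL}(P\|\hat p)>B(\theta^*)]\le\delta$ with $B(\theta^*)$ deterministic. Passing to a minimizing sequence gives $\Pr[\mathrm{KL}(P\|\hat p)>\inf_{\theta^*}B(\theta^*)]\le\delta$. Each bound therefore holds for all targets simultaneously. We express confidence through a parameter $\ell\ge1$, which plays the role of $\log(1/\delta)$.

### 3.1 Scoring observed and unobserved mistakes

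Our algorithms make a prediction $\theta_t\in\Delta$ before seeing $X_t$. The prediction may depend on $X_1,\dots,X_{t-1}$ and on auxiliary data independent of $X_1,\dots,X_n$. After $n$ rounds they form a summable vector

$$
\tilde\theta\ \ge\ \frac1n\sum_{t=1}^n\theta_t \tag{3}
$$

and output $\hat\theta=\tilde\theta/|\tilde\theta|$.

**Definition 3 (Mistake score).** For $\kappa>0$, the *mistake score* against the target is

$$
\Phi_\kappa=\sum_{t=1}^nY_t+\kappa\,\rho(\tilde\theta),\qquad\text{where}\quad Y_t=\log\left(\frac12+\frac{q(X_t)}{2\,p_{\theta_t}(X_t)}\right).
$$

The sum records how the learner compared with the target on the sample. The last term charges it for how badly it could compare anywhere else.

## 4 A General Recipe for High-Probability Aggregation

The recipe has two parts. The first turns a small mistake score into a small excess risk. It requires no a priori bound on density ratios.

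**Theorem 1.** *Fix a target, $\kappa>0$ and $\ell\ge1$. Suppose that the predictions $\theta_t$ have finite shortfall and that $\tilde\theta$ satisfies (3). Then, with probability at least $1-2e^{-\ell}$,*

$$
n\,\mathcal R(\tilde\theta)\le2\Phi_\kappa+10\,\ell\log\left(2+\frac{28\,\ell}{\kappa}\right).
$$

The second part keeps the score small without knowing the target. Algorithm 1 takes a countable list of candidate mixtures and three parameters:

1. A **prior** $w_0(i)>0$ on candidates, with $\sum_iw_0(i)\le1$.
2. A **rate** $\mu(j)>0$ for each dictionary element, with $\sum_j\mu(j)\le1$.
3. A **budget** $b>0$, which limits the growth of the total weight.

---

**Algorithm 1: Weighting candidates by observed and unobserved mistakes**

**Input:** finitely supported candidates $\theta^1,\theta^2,\dots\in\Delta$, and $w_0,\mu,b$.

Set $\gamma=b\mu/n$. For weights $v$, write $\mathrm{mix}(v)=\sum_iv(i)\theta^i\big/\sum_iv(i)$.

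For $t=1,\dots,n$:

1. Form the draft $a_t=\mathrm{mix}(w_{t-1})$.
2. Raise the weight of each candidate according to how much the draft neglects it:
$$
v_t(i)=w_{t-1}(i)\Bigg(1+\sum_{j:\,\theta^i(j)>0}\gamma(j)\frac{\theta^i(j)}{a_t(j)}\Bigg).
$$
3. Predict $\theta_t=\mathrm{mix}(v_t)$ and observe $X_t$.
4. Set
$$
w_t(i)=v_t(i)\left(\frac12+\frac{p_{\theta^i}(X_t)}{2\,p_{\theta_t}(X_t)}\right).
$$

**Output:** $\hat\theta=\tilde\theta/|\tilde\theta|$, where $\tilde\theta=\gamma+\left(1+\frac bn\right)\frac1n\sum_t\theta_t$.

---

If $p_{\theta_t}(X_t)\notin(0,\infty)$, we set $w_t=v_t$. This event has probability zero whenever some candidate is a target.

**Theorem 2.** *Suppose that $\theta^i$ is a target, and let $\mu_*=\min\{\mu(j):\theta^i(j)>0\}$. For every $\ell\ge1$, with probability at least $1-2e^{-\ell}$, the excess risk of Algorithm 1 against $\theta^i$ satisfies*

$$
n\,\mathcal R(\hat\theta)\le2\log\frac1{w_0(i)}+4b+10\,\ell\log\left(2+\frac{28\,\ell}{b\,\mu_*}\right).
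$$

Both proofs are in Appendix A. Step 2 is the counterpart of the doubling rule of Kleinberg, Peale and Reingold. It can multiply an individual weight by a very large factor. However, because the draft is the weighted average of the candidates, it multiplies the total weight by at most $1+b/n$. The target can thus be neglected for long only if the learner is outperforming it on the data, and Theorem 1 uses that advantage to pay for the neglect.

**Remark 2.** In Theorem 2 the factor multiplying $\ell$ depends on the rates of the dictionary elements and not on the prior of the candidate. This will let us aggregate exponentially many candidates while paying only $\ell\log M$ for confidence.

## 5 Aggregating Finite Dictionaries at the Optimal Rates

In this section the dictionary has $M$ elements.

### 5.1 Competing with the Best Density

**Theorem 3.** *For every $\delta\in(0,1/2]$ there is an estimator such that, for every $P$, with probability at least $1-\delta$,*

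$$
\mathrm{KL}(P\|\hat p)\le\min_j\mathrm{KL}(P\|p_j)+\frac{2\log M+\big(4+10\log(30M)\big)\log(2/\delta)}{n}.
$$

*It uses $O(nM)$ density evaluations and arithmetic operations.*

*Proof.* Run Algorithm 1 with the $M$ standard basis vectors as candidates, $w_0=\mu\equiv1/M$, and $b=\ell=\log(2/\delta)$. Theorem 2 gives the bound, since $2+28M\le30M$. Each candidate has one nonzero coordinate, so a round takes $O(M)$ operations. ∎

### 5.2 Competing with the Best Mixture

Running Algorithm 1 on a fine grid of the simplex would cost a term of order $M\log n$. To avoid it, we use a continuous prior and begin scoring halfway through the sample. We then bound the target's weight in expectation, by exchangeability. The prior itself supplies the charge for shortfall that Step 2 supplied before.

---

**Algorithm 2: Convex aggregation**

**Input:** samples $X_1,\dots,X_{2n}$ and a budget $b>0$. Set $\lambda=b/M$.

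For $t=n,\dots,2n$, let $\bar\theta_t$ be the mean of the distribution $\pi_t$ on $\Delta$ with density proportional to

$$
\prod_{j=1}^M\theta(j)^\lambda\prod_{s=1}^tp_\theta(X_s).
$$

**Output:** $\hat\theta=\frac1{n+1}\sum_{t=n}^{2n}\bar\theta_t$.

---

If all $M$ densities vanish at some sample, the algorithm outputs the uniform vector. This event has probability zero whenever a target exists.

**Theorem 4.** *For every target and every $\ell\ge1$, with probability at least $1-3e^{-\ell}$, Algorithm 2 satisfies*

$$
n\,\mathcal R(\hat\theta)\le M+b+2\ell+10\,\ell\log\left(2+\frac{112\,M\ell}{b}\right).
$$

*In particular, with $b=\ell=\log(3/\delta)$, for every $P$, with probability at least $1-\delta$,*

$$
\mathrm{KL}(P\|p_{\hat\theta})\le\inf_{\theta\in\Delta}\mathrm{KL}(P\|p_\theta)+\frac{M+\big(3+10\log(114M)\big)\log(3/\delta)}{n}.
$$

The proof rests on a deterministic inequality. Let $\bar\theta_t^{-s}$ be the mean obtained in the same way from $X_1,\dots,X_t$ with $X_s$ removed.

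**Lemma 5.** *If $t\ge1$ and $q(X_s)>0$ for all $s\le t$, then*

$$
\sum_{s=1}^t\frac{q(X_s)}{p_{\bar\theta_t^{-s}}(X_s)}+\lambda\,\rho(\bar\theta_t)\le t+M-1+b .
$$

*Proof.* For $y\in\mathbb R_+^M$, let $F(y)=\prod_jy(j)^\lambda\prod_{s\le t}p_y(X_s)$. This function is homogeneous of degree $t+b$ and vanishes when any $y(j)=0$. Integration by parts in coordinate $j$ gives

$$
\int_{\mathbb R_+^M}\partial_jF(y)\,e^{-|y|}\,dy=\int_{\mathbb R_+^M}F(y)\,e^{-|y|}\,dy .
$$

If $G\ge0$ is homogeneous of degree $d\ge0$, the substitution $y=|y|\,\theta$ gives $\int Ge^{-|y|}dy=\Gamma(d+M)\int_\Delta G$. Applying this to both sides yields

$$
\int_\Delta\partial_jF=(t+b+M-1)\int_\Delta F .
$$

Expanding $\partial_jF/F$, we obtain for every $j$

$$
\mathbb E_{\theta\sim\pi_t}\left[\sum_{s=1}^t\frac{p_j(X_s)}{p_\theta(X_s)}+\frac{\lambda}{\theta(j)}\right]=t+M-1+b. \tag{4}
$$

Multiply (4) by $\theta^*(j)$ and sum over $j$. The first term becomes $\sum_sq(X_s)\,\mathbb E_{\pi_t}[1/p_\theta(X_s)]$. If $F^{-s}$ denotes $F$ without the factor for $X_s$, then

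$$
\mathbb E_{\pi_t}\frac1{p_\theta(X_s)}=\frac{\int_\Delta F^{-s}}{\int_\Delta p_\theta(X_s)F^{-s}}=\frac1{p_{\bar\theta_t^{-s}}(X_s)} .
$$

For the second term, Jensen's inequality gives

$$
\sum_j\theta^*(j)\,\mathbb E_{\pi_t}\frac1{\theta(j)}\ \ge\ \sum_j\frac{\theta^*(j)}{\bar\theta_t(j)}\ \ge\ \rho(\bar\theta_t).\qquad∎
$$

*Proof of Theorem 4.* We score the $n$ rounds $t=n+1,\dots,2n$, with prediction $\bar\theta_{t-1}$ in round $t$. These predictions have positive coordinates and hence finite shortfall. The vector $\tilde\theta=\frac1n\sum_{t=n}^{2n}\bar\theta_t$ satisfies (3) and has $|\tilde\theta|=1+1/n$. Define

$$
A_t=\frac12+\frac{q(X_t)}{2\,p_{\bar\theta_{t-1}}(X_t)},\qquad c_t=\frac{M-1+b-\lambda\rho(\bar\theta_t)}{2t}.
$$

**The target's weight is bounded.** Let $\mathcal G_t$ be the $\sigma$-field of events determined by $X_1,\dots,X_{2n}$ that are invariant under permutations of the first $t$ samples. These $\sigma$-fields decrease with $t$. The variable $c_t$ is $\mathcal G_t$-measurable, and $A_t$ is $\mathcal G_{t-1}$-measurable. Conditioning on $\mathcal G_t$ averages over which of the first $t$ samples comes last. Lemma 5 therefore gives

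$$
\mathbb E[A_t\mid\mathcal G_t]=\frac12+\frac1{2t}\sum_{s=1}^t\frac{q(X_s)}{p_{\bar\theta_t^{-s}}(X_s)}\le1+c_t\le e^{c_t}.
$$

In the product $\prod_{t=n+1}^{2n}A_te^{-c_t}$, all factors with index larger than $t$ are $\mathcal G_t$-measurable. Conditioning on $\mathcal G_{n+1},\mathcal G_{n+2},\dots$ in turn removes the factors one at a time, so the product has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
\sum_{t=n+1}^{2n}\log A_t\le\ell+\sum_{t=n+1}^{2n}c_t\le\ell+\frac{M-1+b}2-\frac{\lambda}{4n}\sum_{t=n+1}^{2n}\rho(\bar\theta_t). \tag{5}
$$

**The mistake score is small.** Since $\bar\theta_t\ge\theta^*/\rho(\bar\theta_t)$, the shortfall $\rho(\tilde\theta)$ is at most the harmonic mean of $\rho(\bar\theta_{n+1}),\dots,\rho(\bar\theta_{2n})$. It is thus at most their arithmetic mean, and (5) implies

$$
\Phi_{\lambda/4}\le\ell+\frac{M-1+b}{2}.
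$$

Apply Theorem 1 with $\kappa=b/(4M)$ and take a union bound. By (2), normalization adds at most $1$ to $n\mathcal R$. This proves the first bound, and the second follows from Remark 1. ∎

**Remark 3.** Choosing $b=M\lceil\ell/M\rceil$ preserves the order of the bound and makes $\lambda$ an integer. Then $\bar\theta_t$ is exactly Cover's universal portfolio for the return vectors $(p_j(X_s))_{j\le M}$, padded with $\lambda$ copies of each basis vector. Kalai and Vempala (2002) give a randomized polynomial-time approximation of that portfolio. For $n\ge2$, any approximation $\theta'\in\Delta$ with $\theta'\ge(1-1/n)\hat\theta$ adds at most $2/n$ to the risk.

### 5.3 Lower Bounds

Theorems 3 and 4 are tight even in the well-specified case, as is known from Compton et al. (2026) and Mourtada (2025). The following version covers every sparsity level. The cases $k=1$ and $k=M$ give the rates (1).

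**Theorem 6.** *Let $M\ge2$, $1\le k\le M$, $0<\delta<1/4$ and $n\ge\max\{k,\log(1/\delta)\}$. There is a dictionary of size $M$ with the following property. For every estimator, possibly randomized and with arbitrary output, some mixture $P$ of at most $k$ dictionary elements satisfies*

$$
\Pr\left[\mathrm{KL}(P\|\hat p)\ge\frac{k\log(eM/k)+\log M\log(1/\delta)}{320\,n}\right]>\delta .
$$

*Proof.* Let $\mathbf 1_j$ be the point mass at $j\in\{0,\dots,M\}$, and set $p_j=(1-\varepsilon)\mathbf 1_0+\varepsilon\mathbf 1_j$. For an integer $1\le h\le\min\{k,M/2\}$, fix disjoint blocks $B_1,\dots,B_h\subseteq\{1,\dots,M\}$ of size $m=\lfloor M/h\rfloor\ge2$. Draw $J_a\in B_a$ uniformly and independently, and let $P=\frac1h\sum_ap_{J_a}$. It suffices to prove the probability bound on average over this choice.

Call $j\in B_a$ *light* if $\hat p(j)\le\hat p(B_a)/\sqrt m$. Fewer than $\sqrt m$ elements of a block fail to be light, so at least half are light. The chain rule gives

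$$
\mathrm{KL}(P\|\hat p)\ge\frac\varepsilon h\sum_a\log\frac{\hat p(B_a)}{\hat p(J_a)}\ge\frac{\varepsilon\log m}{2h}\,\#\{a:J_a\text{ is light}\},
$$

where a term with $\hat p(J_a)=0$ is read as $+\infty$. Given the sample and the estimator's randomness, the $J_a$ in unsampled blocks remain independent and uniform.

**The confidence term.** Take $h=1$ and $\varepsilon=\log(1/\delta)/(4n)\le1/4$. All samples equal $0$ with probability $(1-\varepsilon)^n\ge e^{-2\varepsilon n}=\sqrt\delta$. Hence, with probability at least $\sqrt\delta/2>\delta$, the point $J_1$ is light and the divergence is at least $\log M\log(1/\delta)/(8n)$.

**The sparsity term.** Take $h=\min\{k,\lfloor M/2\rfloor\}$ and $\varepsilon=h/(4n)$. By Markov's inequality, at least $h/2$ blocks are unsampled with probability at least $1/2$. Given this, with probability at least $1/2$, at least half of these blocks have a light $J_a$. So the divergence is at least $h\log m/(32n)$ with probability at least $1/4$.

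Finally, $h\log m\ge\frac15k\log(eM/k)$. For $k\le M/2$ this follows from $eM/k\le e(m+1)\le m^4$. For $k>M/2$ it follows from $h\ge M/3$, $m\ge2$ and $k\log(eM/k)\le M$. Choosing whichever construction gives the larger bound proves the theorem. ∎

## 6 Non-Uniform Aggregation

For an infinite dictionary $p_1,p_2,\dots$, Theorem 6 rules out a general bound that is uniform over targets. We therefore let the bound depend on the size and position of the target's support.

### 6.1 Adapting to Sparsity and Position

**Theorem 7.** *There is a universal constant $C$ such that, for every finite or countable dictionary and every $b>0$, some estimator using $3n$ samples has the following guarantee. For every $P$ and every $\ell\ge1$, with probability at least $1-5e^{-\ell}$,*

$$
\mathrm{KL}(P\|\hat p)\le\mathrm{KL}(P\|p_{\theta^*})+C\,\frac{k\log(eM/k)+\ell\log(eM)+b+\ell\log(1+\ell/b)}{n}
$$

*simultaneously for all $k\le M$ and all $\theta^*\in\Delta$ whose support consists of $k$ of the first $M$ indices.*

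With $b=\ell=\log(5/\delta)$, this matches Theorem 6 for every $k$ and $M$ in its range. In particular, the excess risk against the $i$-th density is $O(\log(ei)\log(1/\delta)/n)$ for $\delta\le1/2$.

*Proof.* For every finite nonempty set $S$ of indices, run Algorithm 2 with budget $b$ on the first $2n$ samples and the dictionary $(p_j)_{j\in S}$. Its output $\theta^S$ has support $S$. Then run Algorithm 1 on the last $n$ samples, with candidates $\theta^S$, budget $b$, and

$$
\mu(j)=\frac1{j(j+1)},\qquad w_0(S)=\mu(\max S)\,\mu(|S|)\binom{\max S}{|S|}^{-1}.
$$

Both $\mu$ and $w_0$ sum to at most $1$.

Fix a target with support $S\subseteq\{1,\dots,M\}$ of size $k$. By Theorem 4, with probability at least $1-3e^{-\ell}$,

$$
n\big(\mathrm{KL}(P\|p_{\theta^S})-\mathrm{KL}(P\|p_{\theta^*})\big)\le k+b+2\ell+10\,\ell\log\left(2+\frac{112\,k\ell}{b}\right).
$$

Condition on the first $2n$ samples. On this event $\theta^S$ is itself a target, with $\mu_*\ge1/(M(M+1))$. By Theorem 2, with conditional probability at least $1-2e^{-\ell}$,

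$$
n\big(\mathrm{KL}(P\|\hat p)-\mathrm{KL}(P\|p_{\theta^S})\big)\le2\log\frac1{w_0(S)}+4b+10\,\ell\log\left(2+\frac{28M(M+1)\ell}{b}\right).
$$

We have $\log(1/w_0(S))\le2\log(M(M+1))+k\log(eM/k)$. Also, $k\log(eM/k)$ is at least both $k$ and $\log(eM)$. Adding the two displays proves the bound for this target, and Remark 1 makes it simultaneous. ∎

### 6.2 Tradeoff Between Typical Risk and Tail Risk

The budget $b$ is the only way in which our estimators depend on the confidence level. With $b=1$, Theorem 7 holds at every level, at the price of a term $\ell\log(1+\ell)/n$. A larger budget improves the tail and raises the typical risk. The next statement, which follows the argument of Mourtada (2025) for discrete distributions, shows that this exchange is necessary.

**Theorem 8.** *Let $b>0$, $0<\delta<1/4$, $\ell=\log(1/\delta)$ and $n\ge\ell$. There is a dictionary $\{p_1,p_2\}$ with the following property. If an estimator has $\mathrm{KL}(p_1\|\hat p)\le b/n$ with probability at least $1/2$ when $P=p_1$, then when $P=p_2$,*

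$$
\Pr\left[\mathrm{KL}(p_2\|\hat p)\ge\frac{\ell}{4n}\log\frac{\ell}{4eb}\right]>\delta .
$$

*Proof.* Let $\varepsilon=\ell/(4n)$, $p_1=\mathbf 1_0$ and $p_2=(1-\varepsilon)\mathbf 1_0+\varepsilon\mathbf 1_1$. We have $\mathrm{KL}(p_1\|\hat p)=-\log\hat p(0)\ge\hat p(1)$. On the all-zero sample, the estimator therefore has $\hat p(1)\le b/n$ with probability at least $1/2$. Under $p_2$ that sample has probability at least $\sqrt\delta$. Thus, with probability at least $\sqrt\delta/2>\delta$,

$$
\mathrm{KL}(p_2\|\hat p)\ge\varepsilon\log\frac{\varepsilon n}{b}+(1-\varepsilon)\log(1-\varepsilon)\ge\varepsilon\log\frac{\varepsilon n}{eb}.\qquad∎
$$

## 7 Aggregating Conditional Densities and Portfolios

The algorithms see only the numbers $p_j(X_t)$ and never use the measure $\nu$. They therefore apply to conditional densities $p_j(y\mid x)$. Take $\nu$ to be the product of the unknown law of $x$ and the base measure for $y$. The resulting bounds concern conditional KL divergence averaged over $x$, such as the excess log loss of an ensemble of language models on i.i.d. prompt–response pairs.

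For a finite dictionary, the functions $p_j$ need not even be normalized.

**Corollary 9.** *Let $Z$ be a random vector in $\mathbb R_+^M$. Call $\theta^*\in\Delta$ a target if $\langle\theta^*,Z\rangle>0$ almost surely and $\mathbb E\log(|Z|/\langle\theta^*,Z\rangle)<\infty$. Given i.i.d. copies of $Z$, the excess risk bounds of Theorems 2, 3, 4 and 7 hold for*

$$
\mathcal R(\hat\theta)=\mathbb E_Z\log\frac{\langle\theta^*,Z\rangle}{\langle\hat\theta,Z\rangle}.
$$

*Proof.* Take $X=Z$ and $p_j(z)=z(j)$. For a finite dictionary, normalization was used only to show that $\log(q/p_\theta)$ is integrable and to interpret $\mathcal R$ as a difference of divergences. Integrability now follows from $q(Z)/\rho(\theta)\le p_\theta(Z)\le|\theta|\,|Z|$. ∎

When $Z$ is a vector of asset returns, this is the gap in growth rate between $\theta^*$ and the learned portfolio. Returns may be zero or arbitrarily large.

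## 8 Open Directions

Three questions remain. (1) The estimator of Theorem 7 ranges over all supports. Can the optimal sparse rate be attained in time polynomial in $M$ and $n$, or is there a computational barrier? (2) Algorithm 2 averages $n+1$ posterior means. Does the last one alone satisfy Theorem 4, up to constants? (3) We have not optimized constants. Is the best constant in front of $\log M\log(1/\delta)/n$ the same with and without misspecification?

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
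- P. Bellec. Optimal exponential bounds for aggregation of density estimators. *Bernoulli*, 2017.
- O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback–Leibler loss. *Electronic Journal of Statistics*, 2017.
- O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 1996.
- A. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 2018.
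- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv preprint, 2023.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. *ICLR*, 2026. arXiv:2510.15464.
- A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.
- J. Kleinberg, C. Peale and O. Reingold. Mistake-bounded language generation. arXiv preprint, 2026.
- G. Lecué. Lower bounds and aggregation in density estimation. *JMLR*, 2006.
- H. Luo, C.-Y. Wei and K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.
- J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv preprint, 2025.
- L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
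- P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 2011.
- Y. Yang. Mixing strategies for density estimation. *Annals of Statistics*, 2000.

## Appendix A: Proofs for the General Recipe

### A.1 Proof of Theorem 1

We first compare the increments $Y_t$ with a truncated log loss.

**Lemma 10.** *Let $\Lambda\ge1$ and $\eta=1/(5\Lambda)$. For every $u>0$,*

$$
\left(\frac{1+u}{2}\right)^{-2\eta}\le1-\eta\min\{\log u,\Lambda\}.
$$

*Proof.* The left side decreases in $u$ and the right side is constant for $u\ge e^\Lambda$, so we may assume $u\le e^\Lambda$. Put $z=(1+u)/2$ and $H(u)=1-\eta\log u-z^{-2\eta}$. Then $H(1)=0$, and $H'(u)=\eta(z^{-1-2\eta}-1/u)$ has the sign of

$$
g(z)=2z-1-z^{1+2\eta}.
$$

The function $g$ is concave, $g(1)=0$, and

$$
g(e^\Lambda)=e^\Lambda\big(2-e^{-\Lambda}-e^{2/5}\big)>0 .
$$

Hence $g\le0$ on $(0,1]$ and $g\ge0$ on $[1,e^\Lambda]$. It follows that $H$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,e^\Lambda]$, so $H\ge0$. ∎

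*Proof of Theorem 1.* For $\Lambda\ge1$, define the truncated risk of the $t$-th prediction by

$$
D_t(\Lambda)=\int\min\left\{\log\frac q{p_{\theta_t}},\Lambda\right\}dP .
$$

**The observed mistakes control the truncated risk.** Let $\eta=1/(5\Lambda)$. Conditionally on everything before round $t$, Lemma 10 shows that $e^{-2\eta Y_t}$ has expectation at most $1-\eta D_t(\Lambda)\le e^{-\eta D_t(\Lambda)}$. Therefore

$$
\mathbb E\exp\Big(\eta\sum_t\big(D_t(\Lambda)-2Y_t\big)\Big)\le1 .
$$

By Markov's inequality, for each $x>0$, with probability at least $1-e^{-x}$,

$$
\sum_tD_t(\Lambda)\le2\sum_tY_t+5\Lambda x. \tag{6}
$$

**A small shortfall removes the truncation.** Let $K=e^{\Lambda-1}$ and define

$$
\varphi(v)=\begin{cases}\Lambda-Kv,&0\le v\le1/K,\\-\log v,&v\ge1/K.\end{cases}
$$

This is $-\log v$, continued along its tangent at $1/K$. It is convex and decreasing, and $\varphi(v)\le\min\{-\log v,\Lambda\}$.

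Suppose that $\rho(\tilde\theta)\le K$. Wherever $q>0$ we have $p_{\tilde\theta}/q\ge1/K$. By (3) and Jensen's inequality,

$$
\log\frac q{p_{\tilde\theta}}=\varphi\Big(\frac{p_{\tilde\theta}}q\Big)\le\frac1n\sum_t\varphi\Big(\frac{p_{\theta_t}}q\Big)\le\frac1n\sum_t\min\left\{\log\frac q{p_{\theta_t}},\Lambda\right\}.
$$

Integrating with respect to $P$ gives the deterministic implication

$$
\rho(\tilde\theta)\le e^{\Lambda-1}\quad\Longrightarrow\quad n\,\mathcal R(\tilde\theta)\le\sum_tD_t(\Lambda). \tag{7}
$$

**The score pays for a large shortfall.** Set $\Lambda_0=2\log(2+28\ell/\kappa)>1$. Apply (6) with $(\Lambda,x)=(m\Lambda_0,m\ell)$ for all integers $m\ge1$. The total failure probability is at most $\sum_me^{-m\ell}\le2e^{-\ell}$.

On the event that all these inequalities hold, let $m$ be the least positive integer with $\rho(\tilde\theta)\le e^{m\Lambda_0-1}$. By (6) and (7),

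$$
n\,\mathcal R(\tilde\theta)\le2\Phi_\kappa-2\kappa\rho(\tilde\theta)+5m^2\Lambda_0\ell. \tag{8}
$$

If $m=1$, the right side is at most $2\Phi_\kappa+5\Lambda_0\ell$, which is the claimed bound.

If $m\ge2$, then $\rho(\tilde\theta)>e^{-1}e^{(m-2)\Lambda_0}e^{\Lambda_0}$. We have

$$
e^{(m-2)\Lambda_0}\ge4^{m-2}\ge\frac{m^2}4,\qquad e^{\Lambda_0}=e^{\Lambda_0/2}\,e^{\Lambda_0/2}\ge\Lambda_0\cdot\frac{28\,\ell}\kappa .
$$

Thus $2\kappa\rho(\tilde\theta)\ge(14/e)\,m^2\Lambda_0\ell\ge5m^2\Lambda_0\ell$, and the right side of (8) is at most $2\Phi_\kappa$. ∎

### A.2 Proof of Theorem 2

We begin with the bound on the total weight.

**Lemma 11.** *Let $W_t=\sum_iw_t(i)$. In every round of Algorithm 1,*

$$
W_t\le\left(1+\frac bn\right)W_{t-1}\qquad\text{and}\qquad\left(1+\frac bn\right)\theta_t\ge a_t .
$$

*Proof.* By the definition of the draft, $\sum_iw_{t-1}(i)\theta^i(j)=W_{t-1}a_t(j)$. Exchanging nonnegative sums gives

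$$
\sum_iv_t(i)=W_{t-1}\Bigg(1+\sum_{j:\,a_t(j)>0}\gamma(j)\Bigg)\le\left(1+\frac bn\right)W_{t-1}.
$$

Together with $v_t\ge w_{t-1}$, this proves the second claim. Since $\theta_t=\mathrm{mix}(v_t)$, the $v_t$-weighted average of $p_{\theta^i}(X_t)/p_{\theta_t}(X_t)$ equals $1$, whatever the value of $X_t$. Step 4 therefore preserves the total weight, which proves the first claim. ∎

*Proof of Theorem 2.* Take $\theta^*=\theta^i$. Its weight is always positive, so $a_t$ and $\theta_t$ have finite shortfall. Put

$$
s_t=\frac1{\rho(a_t)},\qquad\bar s=\frac1n\sum_ts_t,\qquad\gamma_*=\frac{b\mu_*}n .
$$

In round $t$, Step 2 multiplies the target's weight by at least $1+\gamma_*/s_t$, and Step 4 multiplies it by $e^{Y_t}$. Lemma 11 gives $w_n(i)\le W_n\le e^b$. Taking logarithms,

$$
\sum_tY_t+\sum_t\log\left(1+\frac{\gamma_*}{s_t}\right)\le b+\log\frac1{w_0(i)}. \tag{9}
$$

We next relate the second sum to the shortfall of $\tilde\theta$. We have $a_t\ge s_t\theta^*$ and $\gamma\ge\gamma_*\theta^*$. By Lemma 11,

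$$
\tilde\theta\ge\gamma+\frac1n\sum_ta_t\ge(\gamma_*+\bar s)\,\theta^*,
$$

so $\rho(\tilde\theta)\le1/(\gamma_*+\bar s)$. Using $\log(1+x)\ge x/(1+x)$ and then convexity,

$$
\sum_t\log\left(1+\frac{\gamma_*}{s_t}\right)\ge\sum_t\frac{\gamma_*}{\gamma_*+s_t}\ge\frac{n\gamma_*}{\gamma_*+\bar s}\ge b\mu_*\,\rho(\tilde\theta).
$$

With $\kappa=b\mu_*$, inequality (9) now gives $\Phi_\kappa\le b+\log(1/w_0(i))$ almost surely.

The vector $\tilde\theta$ satisfies (3), so Theorem 1 applies. Since $|\tilde\theta|\le1+2b/n$, normalization adds at most $2b$ to $n\mathcal R$, by (2). Hence, with probability at least $1-2e^{-\ell}$,

$$
n\,\mathcal R(\hat\theta)\le2\log\frac1{w_0(i)}+4b+10\,\ell\log\left(2+\frac{28\,\ell}{b\,\mu_*}\right).\qquad∎
$$
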